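# ON THE COMPLEXITY OF CONSTRAINED OPTIMIZATION UNDER A STRICTER TEST FOR RESTORATION FAILURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact restoration method of Bueno and Martínez employs $O(\epsilon_{feas}^{-1}+\epsilon_{opt}^{-2})$ evaluations, but it may give up when the projected gradient of $\frac12\|h\|^2$ is smaller than a multiple of the infeasibility $\|h\|$. We study the cost of replacing $\|h\|$ with $\|h\|^q$ in this test. We consider smooth problems of arbitrary dimension on which the new test never fires, and randomized first-order algorithms that evaluate inside the underlying polytope. Let $1<q<3/2$ and $\epsilon_{feas}=\epsilon_{opt}^{\,b}$, with $b\ge 2/(3-2q)$ fixed. For the approximate gradient projection (AGP) criterion, we prove that the optimal exponent of $1/\epsilon_{opt}$ is $2/(2-q)$ if $q\le4/3$ and $(5-3q)/(3-2q)$ if $q\ge4/3$. For the KKT residual it is strictly larger, namely $(4-2q)/(3-2q)$. In particular, the original bound holds for no algorithm when $q>1$.

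**Key words.** complexity, lower bounds, inexact restoration, approximate gradient projection, Hölder error bounds

**AMS subject classifications.** 68Q25, 90C30, 90C60

## 1. Introduction.

Inexact restoration (IR) methods [9] alternate feasibility steps and tangent steps in order to solve

$$\text{Minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad x\in\Omega, \tag{1.1}$$

where $\Omega$ is a compact polytope. Bueno and Martínez [4] showed that a first-order IR method reaches one of two outcomes within $O(\epsilon_{feas}^{-1}+\epsilon_{opt}^{-2})$ evaluations. The first is a point that satisfies the AGP condition [10] with tolerances $\epsilon_{feas}$ and $\epsilon_{opt}$. The second, called restoration failure, is a point $y$ such that

$$\|P_\Omega(y-\nabla c(y))-y\|<\sigma\|h(y)\|,\qquad c=\tfrac12\|h\|^2, \tag{1.2}$$

where $\sigma$ is fixed by the user [4, (2.29)].

The second outcome may occur at points that are arbitrarily close to being feasible. One would like a method to produce stronger evidence before giving up, say (1.2) with $\|h(y)\|^q$, $q>1$, on the right-hand side. Such a method has to solve every problem for which

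$$\|P_\Omega(x-\nabla c(x))-x\|\ge\sigma\|h(x)\|^q\quad\text{for all }x\in\Omega. \tag{1.3}$$

In this paper we determine how expensive that is.

Suppose that $1<q<3/2$ and $\epsilon_{feas}=\epsilon_{opt}^{\,b}$, with $b\ge2/(3-2q)$ fixed. In the dimension-free oracle model of section 2, the optimal number of evaluations is $\epsilon_{opt}^{-E+o(1)}$, where $E$ is as follows.

| | $1<q\le4/3$ | $4/3\le q<3/2$ |
|---|---|---|
| AGP criterion | $\dfrac{2}{2-q}$ | $\dfrac{5-3q}{3-2q}$ |
| KKT residual | $\dfrac{4-2q}{3-2q}$ | $\dfrac{4-2q}{3-2q}$ |

We also find the exponent for all smaller $b>0$, except for AGP in one intermediate range of $b$ when $q>4/3$. Three consequences follow.

1. The power $q=1$ used in [4] is the largest one compatible with the bound of that paper.
2. AGP is polynomially cheaper than the KKT residual. For $q=4/3$ the exponents are 3 and 4. The AGP exponent also changes regime at $q=4/3$, while the KKT exponent does not.
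3. A bound that is polynomial in $1/\epsilon_{opt}$ and $\log(1/\epsilon_{feas})$ exists if and only if $q<3/2$. In that case an additive term $\log\log(1/\epsilon_{feas})$ suffices.

The idea of paying more evaluations for a stronger certificate of degeneracy appears in the upper bounds of [3]. Most later work concerns $q=1$. Under conditions of that type, $O(\epsilon^{-2})$ bounds were recently obtained for KKT points in [13] and for Fritz John points in [7]. This is the order of the unconstrained lower bound [5]. Lu, Mei, and Xiao [8] assume the normal-cone form of (1.3) with general $q$. For stochastic objectives and equal tolerances, they prove the sample bound $\tilde O(\epsilon^{-\max\{q+2,2q\}})$. These works give no lower bound that depends on $q$, and they do not compare the costs of the two criteria.

Our upper bounds use known tools: linearized exact-penalty steps [6] and modified Gauss–Newton steps [11]. Superlinear convergence under Hölder error bounds was studied in [1]. Our lower bounds use the zero-chain and random hiding techniques of [5, 12], together with two new constructions. The first is a chain that remains hard when smooth approximations of it are revealed at every scale. The second is a system of constraints written in rotating frames, which prevents nearly active bounds from satisfying the AGP test.

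Section 2 contains the model, the algorithm, and the upper bounds. Section 3 contains the lower bounds and the main theorem. Open questions are listed in section 4.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $P_D$ for the projection onto $D$, and $N_\Omega$ for the normal cone. The Jacobian of $h$ is $\nabla h^T$. The length of a binary word $v$ is $|v|$, and $\emptyset$ is the empty word.

## 2. Algorithm and upper bounds.

Fix $q\ge1$ and $\sigma\in(0,1]$. Let $\mathcal P(q,\sigma)$ be the class of problems (1.1), with any numbers of variables and constraints, such that

- $f$ and $h$ are continuously differentiable near $\Omega$;
- $|f|$, $\|h\|$, $\|\nabla f\|$, and $\|\nabla h\|$ are at most 1 on $\Omega$;
- $\nabla f$ and $\nabla h$ are 1-Lipschitz on $\Omega$;
- condition (1.3) holds.

The first three items are the smoothness assumptions of [4], with normalized constants.

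Let $\epsilon_{feas},\epsilon_{opt}\in(0,1]$ and $D(y)=\{x\in\Omega:\nabla h(y)^T(x-y)=0\}$. A point $y\in\Omega$ with $\|h(y)\|\le\epsilon_{feas}$ passes the *AGP test* [4, (3.35)] if

$$\|P_{D(y)}(y-\nabla f(y))-y\|\le\epsilon_{opt}. \tag{2.1}$$

It passes the *KKT test* if, for some $\lambda$,

$$\operatorname{dist}\big(0,\nabla f(y)+\nabla h(y)\lambda+N_\Omega(y)\big)\le\epsilon_{opt}. \tag{2.2}$$

The vector $p$ inside the norm in (2.1) satisfies

$$y+p\in\Omega,\qquad\nabla h(y)^Tp=0,\qquad\|p\|^2\le-\nabla f(y)^Tp. \tag{2.3}$$

Hence (2.2) implies (2.1).

An *evaluation* returns $f,\nabla f,h,\nabla h$ at a point of $\Omega$. Algorithms know $\Omega$, $q$, $\sigma$, and the tolerances, and they may be randomized. As in [4], only evaluations are counted. Let $N_{AGP}(\epsilon_{feas},\epsilon_{opt})$ be the least number of evaluations with which some algorithm returns a point that passes the AGP test, with probability at least $1/2$, on every problem of $\mathcal P(q,\sigma)$. Define $N_{KKT}$ in the same way.

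In the rest of this section $1\le q<3/2$, and constants in $O(\cdot)$ depend only on $q$ and $\sigma$. We define

$$\alpha=2-q,\qquad\beta=\frac{2}{\sigma\alpha},\qquad\rho(\delta)=\frac{32}{\sigma}\delta^{1-q},$$

$$b_{AGP}=\max\Big\{\frac2{2-q},\frac1{3-2q}\Big\},\qquad b_{KKT}=\frac2{3-2q}.$$

Note that $b_{AGP}\le b_{KKT}$. For $x\in\Omega$, let $d(x;\delta,\mu)$ minimize $m(d)+\frac\mu2\|d\|^2$ subject to $x+d\in\Omega$, where

$$m(d)=\nabla f(x)^Td+\rho(\delta)\,\|h(x)+\nabla h(x)^Td\|.$$

**Algorithm 2.1.**

**Step 0** *Initialization.* Choose $x\in\Omega$ and a small constant $\kappa>0$. Let $b_*$ be $b_{AGP}$ or $b_{KKT}$, according to the desired test. Set $\xi_0=\kappa\epsilon_{opt}$ and $\delta_0=\max\{\epsilon_{feas},\xi_0^{b_*}\}$. Set $j_0=\lfloor\log_2(1/\delta_0)\rfloor$ if $q>1$, and $j_0=0$ if $q=1$.

**Step 1** *Optimization.* For $j=j_0,\dots,0$, set $\delta=2^j\delta_0$ and $\mu=2\rho(\delta)$, and repeat $x\leftarrow x+d(x;\delta,\mu)$ until the step just taken satisfies $\mu\|d\|\le\xi_0/2$.

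**Step 2** *Final restoration.* For $i=0,1,\dots$, return $x$ if $\|h(x)\|\le\epsilon_{feas}$. Otherwise, set $x\leftarrow x+d$, where $d$ is computed as follows.

- For the AGP test, $d$ minimizes $\|h(x)+\nabla h(x)^Td\|+\frac12\|d\|^2$ subject to $x+d\in\Omega$.
- For the KKT test, set $\omega_i=\delta_i^{\alpha-1/2}/\epsilon_{opt}$, $\delta_{i+1}=\omega_i\delta_i$, and $d=d(x;\delta_{i+1},3\epsilon_{opt}\delta_{i+1}^{-1/2})$.

*Remark.* Unlike the method of [4], this algorithm uses the constants of the class and the tolerances, and it assumes (1.3) instead of testing it. Its purpose is to show that the lower bounds are attained.

The first lemma is the usual passage from a slope inequality to an error bound; see [2].

**LEMMA 2.1.** *If $x\in\Omega$ and $0\le t\le\|h(x)\|$, there exists $z\in\Omega$ with $\|h(z)\|\le t$ and $\|z-x\|\le\beta(\|h(x)\|^\alpha-t^\alpha)$.*

*Proof.* Let $z$ minimize $\max\{\|h(z)\|,t\}^\alpha+\|z-x\|/\beta$ on $\Omega$. Comparison with $x$ gives the distance bound. If $\|h(z)\|>t$, first-order optimality gives
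$$\operatorname{dist}(0,\nabla c(z)+N_\Omega(z))\le\tfrac\sigma2\|h(z)\|^q.$$
This distance is at least $\|P_\Omega(z-\nabla c(z))-z\|$, which contradicts (1.3). ∎

We call $x\in\Omega$ a *$(\delta,\xi)$-point* if $\|h(x)\|\le\delta$ and the distance in (2.2) is at most $\xi$ for some $\lambda$ with $\|\lambda\|\le\rho(\delta)$. The next lemma says that long steps give descent and short steps give such points.

**LEMMA 2.2.** *Let $0<\delta\le1$, $\rho=\rho(\delta)$, $\mu\ge2\rho$, and $d=d(x;\delta,\mu)$. Then $f+\rho\|h\|$ decreases by at least $\frac\mu2\|d\|^2$ from $x$ to $x+d$. If $\mu\|d\|\le1$ and $8\|d\|^2\le\delta$, then $x+d$ is a $(\delta,(\mu+2\rho)\|d\|)$-point.*

*Proof.* By the optimality of $d$,

$$m(w)\ge m(d)-\mu d^T(w-d)\quad\text{whenever }x+w\in\Omega. \tag{2.4}$$

Taking $w=0$ gives $m(d)\le m(0)-\mu\|d\|^2$. The linearization error is at most $\frac{1+\rho}2\|d\|^2\le\frac\mu2\|d\|^2$, so the first claim follows.

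Optimality also gives $\lambda$ with $\|\lambda\|\le\rho$ and $0\in\nabla f(x)+\nabla h(x)\lambda+\mu d+N_\Omega(x+d)$. Thus the distance in (2.2) at $x+d$ is at most $(\mu+2\rho)\|d\|$.

It remains to bound $v=\|h(x+d)\|$. For $z\in\Omega$ and $R=\|z-x-d\|$, inequality (2.4) gives
$$\|h(x)+\nabla h(x)^T(z-x)\|\ge\|h(x)+\nabla h(x)^Td\|-2R/\rho.$$
Therefore,

$$\|h(z)\|\ge v-2R/\rho-R^2-\tfrac32\|d\|^2. \tag{2.5}$$

Suppose that $v>\delta$, and let $e=\min\{v/2,\rho^{-2}\}$. Then $e>0$ and $e\ge4\|d\|^2$. Lemma 2.1 provides $z$ with $\|h(z)\|\le v-e$ and $R\le\frac2\sigma(v/2)^{1-q}e\le\rho e/8$. By (2.5), $e\le e/4+e/64+3e/8$, which is impossible. ∎

We can now count the evaluations.

**THEOREM 2.3.** *Let $1\le q<3/2$, and let $\kappa$ be small enough in terms of $q$ and $\sigma$. On every problem of $\mathcal P(q,\sigma)$, Algorithm 2.1 returns a point that passes the desired test after*

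$$O\Big(\epsilon_{opt}^{-2}\max\{\epsilon_{feas},\epsilon_{opt}^{\,b_*}\}^{1-q}+\log\log(4/\epsilon_{feas})\Big)$$

*evaluations.*

*Proof.* The constants inside this proof do not depend on $\kappa$.

*Step 1.* Since $b_*\le b_{KKT}$, every $\delta$ in this step satisfies $\xi_0^2\le\delta^{3-2q}\le\rho(\delta)^2\delta$. Hence the last step of each stage has $8\|d\|^2\le\delta$, and Lemma 2.2 shows that the stage ends at a $(\delta,\xi_0)$-point.

If $q>1$, each stage begins with $\|h\|\le2\delta$. If $q=1$, $\rho$ is constant. In both cases $f+\rho\|h\|=O(1)$ at the beginning of each stage. By Lemma 2.2, the stage takes $O(\rho(\delta)\xi_0^{-2})$ steps. The sum over the stages is $O(\delta_0^{1-q}\xi_0^{-2})$.

If $\delta_0=\epsilon_{feas}$, we are done. Assume from now on that $\delta_0=\xi_0^{b_*}$.

*Step 2, AGP test.* The definition of $b_{AGP}$ gives

$$\delta_0^\alpha\le\xi_0^2,\qquad\delta_0^{2\alpha-1}\le\xi_0. \tag{2.6}$$

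Let $v=\|h(x)\|$, and compare $d$ with the step to the feasible point given by Lemma 2.1. The optimal value of the subproblem is at most $\beta^2v^{2\alpha}$. So $\|h(x+d)\|\le\beta^2v^{2\alpha}$ and $\|d\|\le\sqrt2\beta v^\alpha$.

For small $\kappa$, the quantity $\beta^2v^{2\alpha-1}$ is initially at most $1/2$. Its next value is at most its current value raised to the power $2\alpha>1$, and $v$ is at least halved at each step. Thus Step 2 takes $O(\log\log(4/\epsilon_{feas}))$ steps, of total length $S=O(\delta_0^\alpha)$.

Let $x$ and $y$ be the first and last points of Step 2, let $\lambda$ be the multiplier at $x$, and put $g=\nabla f(x)+\nabla h(x)\lambda$ and $\rho=\rho(\delta_0)$. By (2.3),

$$\begin{aligned}\|p\|^2&\le-g^Tp+2\rho S\|p\|\\&=-g^T(y+p-x)+g^T(y-x)+2\rho S\|p\|\\&\le\xi_0(\|p\|+S)+S+\rho(2\delta_0+S^2/2)+2\rho S\|p\|.\end{aligned}$$

By (2.6), $S+\rho\delta_0=O(\xi_0^2)$ and $\rho S=O(\xi_0)$. Therefore $\|p\|=O(\kappa\epsilon_{opt})$, and (2.1) holds for small $\kappa$.

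*Step 2, KKT test.* Write $\epsilon=\epsilon_{opt}$. We have $\omega_0=\kappa$ and $\omega_{i+1}=\omega_i^{\alpha+1/2}$. Since $\delta_{i+1}\le\omega_i$, the sequence $\delta_i$ reaches $\epsilon_{feas}$ within the stated number of steps.

Suppose that the current point $x$ is a $(\delta_i,\xi_i)$-point with $\xi_i\le\epsilon/2$. Let $\rho=\rho(\delta_{i+1})$ and $\mu=3\epsilon\delta_{i+1}^{-1/2}$. Then $\rho/\mu=O(\omega_i)$, so $\mu\ge2\rho$ for small $\kappa$.

Choose $w$ with $x+w$ feasible and $\|w\|\le s=\beta\delta_i^\alpha$. Then $m(w)\le s+\rho s^2/2$. The multiplier at $x$ gives $m(d)\ge-\xi_i\|d\|-\rho(\delta_i)\delta_i$. By (2.4), $X=\mu\|d\|$ satisfies

$$X^2\le(\xi_i+\mu s)X+O\big(\mu s+(\mu s)^2\big),\qquad\mu s=3\beta\epsilon^2\omega_i^{1/2}.$$

Hence $X\le\xi_i+O(\epsilon\omega_i^{1/4})\le\epsilon$, and so $8\|d\|^2\le\delta_{i+1}$. By Lemma 2.2, the new point is a $(\delta_{i+1},\xi_{i+1})$-point with $\xi_{i+1}=\xi_i+O(\epsilon\omega_i^{1/4})$. Since $\sum_i\omega_i^{1/4}\to0$ as $\kappa\to0$, the bound $\xi_i\le\epsilon/2$ persists for small $\kappa$. ∎

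## 3. Lower bounds and complexity.

We first construct a random function whose stationary points are hard to find. Its gradient is bounded by a power of the logarithm of the length of the chain, and it has smooth approximations at every scale.

**LEMMA 3.1.** *Let $J\ge3$ be an integer and let $\gamma\in(0,1)$. There exist a simplex $S$ and random $C^2$ functions $G_0,\dots,G_J=G$ with the following properties.*

(a) *On $S$, with an absolute constant $C$,*
$$0\le G_j\le G\le4J,\quad G-G_j\le3J2^{-j},\quad\|\nabla G_j\|\le CJ^2,\quad\|\nabla^2G_j\|\le CJ2^j.$$

(b) *Call $x\in S$ unsolved if, at every $x'\in S$ with $\|x'-x\|\le1$, the set $S$ has a feasible unit direction $d$ with $\nabla G(x)^Td\le-1/(6J)$. Suppose that an algorithm queries points of $S$ and receives the values and gradients of all the $G_j$. Then its first $2^J$ queries are all unsolved with probability at least $1-\gamma$.*

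*Proof.* Let $\psi=0$ on $(-\infty,1]$, $\psi=1$ on $[2,\infty)$, and $\psi(1+s)=10s^3-15s^4+6s^5$ for $s\in[0,1]$. By convexity on $[1,3/2]$ and symmetry,

$$\psi'\ge2\min\{\psi,1-\psi\}. \tag{3.1}$$

Fix a nondecreasing $C^2$ function $\chi$ with $\chi(z)=z/3$ for $z\le2$ and $\chi(z)=1$ for $z\ge4$.

*Construction.* Consider the tree of the $T=2^{J+1}-1$ binary words $v$ with $|v|\le J$. Each word has a variable $u_v\ge0$. Put $z_v=2^{|v|}u_v$, $B_v=\psi(z_v)$, and $M_j=2^{1-j}(J+1-j)$. For words of length $J+1$, put $B_v=1$ and $R_v=0$. For $|v|=j\le J$, define

$$\begin{aligned}r_v&=2^{-j}\big(2-B_{v1}\chi(z_v)\big)+(1-B_{v0})M_{j+1},\\R_v&=(1-B_v)\,(r_v+R_{v0}+B_{v0}R_{v1}).\end{aligned}$$

Since $M_j=2^{1-j}+2M_{j+1}$, induction gives $0\le R_v\le M_{|v|}$. Let $G=R_\emptyset$, so that $G\le M_0\le4J$. Define the weights

$$W_\emptyset=1,\qquad V_v=W_v(1-B_v),\qquad W_{v0}=V_v,\qquad W_{v1}=V_vB_{v0}.$$

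Expanding the recursion gives $G=\Delta_0+\dots+\Delta_J$, where $\Delta_j=\sum_{|v|=j}V_vr_v$. Let $G_j=\Delta_0+\dots+\Delta_j$.

Finally, let $S$ be the set of nonnegative $T\times n_0$ matrices whose entries add up to at most $6T$, where $n_0\ge6T^3/\gamma$. Draw independent uniform indices $\iota_v\in\{1,\dots,n_0\}$, and set $u_v=x_{v,\iota_v}$.

*Proof of* (a). We have
$$\Delta_j=(1-B_\emptyset)\,\Pi_1\cdots\Pi_j\,(r_v)_{|v|=j}.$$
Here row $v$ of $\Pi_l$, for $|v|=l-1$, has the entries $1-B_{v0}$ and $B_{v0}(1-B_{v1})$ in columns $v0$ and $v1$, and zeros elsewhere. These matrices are nonnegative and their row sums are at most 1. Since $0\le r_v\le3J2^{-j}$, we obtain $0\le\Delta_j\le3J2^{-j}$.

Along a unit direction, the derivative of order $\nu\in\{1,2\}$ of $\Pi_l$ has $\infty$-norm $O(2^{\nu l})$, and that of $r_v$ is $O(J2^{(\nu-1)j})$. By the product rule, the derivative of order $\nu$ of $\Delta_j$ is $O(J2^{(\nu-1)j})$. Summing over the levels proves (a).

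*Points with $u_\emptyset<1$ are unsolved.* Apart from its role in $R_v$, the variable $u_v$ enters the formula of the parent of $v$ only through $B_v$, whose coefficient there is nonpositive. Therefore,

$$-\frac{\partial G}{\partial u_v}\ge W_v\big[\psi'(z_v)+(1-B_v)B_{v1}\chi'(z_v)\big]. \tag{3.2}$$

Let $\vartheta=1/(4J)$. We descend from the root, maintaining $B_v\le1-\vartheta$.

- If $B_v\ge\vartheta$, stop. By (3.1), the bracket in (3.2) is at least $2\vartheta$.
- If $B_v<\vartheta$ and $B_{v1}>1-\vartheta$, stop. The bracket is at least $(1-\vartheta)^2/3\ge2\vartheta$.
- Otherwise, move to $v0$ if $B_{v0}\le1-\vartheta$, and to $v1$ if not.

The descent stops at a leaf at the latest. Each move multiplies $W_v$ by at least $(1-\vartheta)^2$. So, at the final word, $W_v\ge1/2$ and $\partial G/\partial u_v\le-1/(4J)$.

Let $x'$ be as in (b). If its entries add up to less than $6T$, take the direction that increases $u_v$. Suppose that they add up to $6T$. At most $T$ entries of $\nabla G(x)$ are nonzero, and the corresponding entries of $x$ are less than 4. Their sum at $x'$ is at most $5T$, so some other entry of $x'$ is positive. Decrease that entry and increase $u_v$ at the same rate. After normalization, the slope is at most $-1/(4\sqrt2J)\le-1/(6J)$.

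*Proof of* (b). Number the words $1,\dots,T$ in postorder, that is, the subtree of $v0$, then the subtree of $v1$, then $v$. We claim that, on the set

$$\{z_l<1\text{ for all }l\ge i\}, \tag{3.3}$$

no $\Delta_j$ depends on $u_{i+1},\dots,u_T$. On this set $B_l=0$ for $l\ge i$. So, if $v$ has number $l>i$, then $u_v$ can enter only through $V_vB_{v1}\chi(z_v)$. If $v$ is not a leaf, $v1$ has number $l-1$, and so $B_{v1}=0$. If $v$ is a leaf, it has the form $v'10\cdots0$, and $v'0$ has number $l-1$. Then $V_v$ contains the factor $B_{v'0}=0$. This proves the claim.

Fix the random seed of the algorithm. Consider a modified run in which query $i$ is answered using the functions obtained by setting $u_{i+1},\dots,u_T$ to zero. In this run, query $i$ is independent of $\iota_i,\dots,\iota_T$. It has at most $6T2^J\le6T^2$ entries of size at least $2^{-J}$, so it violates (3.3) with probability at most $6T^2/n_0$.

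Thus, with probability at least $1-\gamma$, there is no violation for $i\le T$. In that event the modified run coincides with the true run, and all these queries have $u_\emptyset=z_T<1$. ∎

For $g>0$ and $L\ge1$, a *$(g,L)$-copy* is an independent family $gL\,G_j(\cdot/L)$, defined on $LS$. We say that $x$ is unsolved for the copy if $x/L$ is unsolved. The slope in Lemma 3.1(b) then becomes $-g/(6J)$.

Before defining the hard problems, we describe the idea informally. We want to minimize $t$ subject to $\tau(t-Q(x))=0$. A small weight $\tau$ allows $Q$ to have a large curvature, but it destroys (1.3) unless $t$ is confined near $Q(x)$. So we write $t$ as a smooth approximation of $Q$ plus a remainder that lies in a small box, and we treat the remainder in the same way.

Inactive bounds do not affect the KKT test. They may help the AGP test once the boxes are narrower than $\epsilon_{opt}^2$. To prevent this, we represent each remainder as a component of a planar vector in a rotating frame. The remainder can then change while the vector stays at rest in its box.

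**Parameters.** Let $1<q<3/2$ and $\eta=(q-1)/(2-q)\in(0,1)$. Let $\epsilon_{opt}=\epsilon$, $\epsilon_{feas}=\epsilon^b$, and $0<b'<b$. We consider three cases:

- (i) the KKT test, with $b'<2/(3-2q)$;
- (ii) the AGP test, with $b'<2/(2-q)$;
- (iii) the AGP test, with $b'<1/(3-2q)$ and $b\ge2b'$.

Put $\nu=2$ in cases (i) and (ii), and $\nu=1$ in case (iii). The number $a=(2-q)b'$ satisfies $(1-\eta)a=(3-2q)b'<\nu$.

Fix a small $a_0\in(0,\min\{a,1\})$. Choose $a_0<a_1<\dots<a_k=a$ with increments smaller than $\nu-(1-\eta)a$. Put $a_{k+1}=2+\eta a-a_0$, which exceeds $a_k$ when $a_0$ is small. Then

$$a_{i+1}<\nu+\eta a_i\quad(i<k),\qquad a_{k+1}<2+\eta a_k. \tag{3.4}$$

Define

$$s_i=\epsilon^{a_i},\qquad j_i=k+\lceil\log_2(s_0/s_i)\rceil,\qquad J=j_{k+1},\qquad\tau_i=Js_i^\eta.$$

From now on $\epsilon$ is sufficiently small, and $C$ denotes constants independent of $\epsilon$. We write $A\lesssim A'$ if $A\le J^CA'$. Note that $J$ is of order $\log(1/\epsilon)$. We use Lemma 3.1 with this $J$ and with $\gamma=2^{-k-3}$.

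**Angles.** Let $w$ be a binary word with $|w|=i<k$. In cases (i) and (ii), put $\phi_w=0$. In case (iii), put

$$\phi_w=H_w^+(\zeta_w^+)-H_w^-(\zeta_w^-),$$

where $H_w^\pm$ are the last functions of two $(J^5\epsilon/s_{i+1},\,2^J/\epsilon)$-copies, each with its own block of variables. Then

$$\|\nabla\phi_w\|\lesssim\epsilon/s_{i+1},\qquad\|\nabla^2\phi_w\|\lesssim\epsilon^2/s_{i+1}. \tag{3.5}$$

On a compact set, an angle has extreme points at which the frame cannot turn further. Using hard functions as angles hides those points.

**Targets.** Let $F_0,\dots,F_J$ be a $(g,L)$-copy in a block of variables $x$, with $g=30J\epsilon$ and $L=s_0/(4Jg)\ge1$. We define functions $Q_w^l(x,\zeta)$ for $|w|\le k$ and $|w|<l\le k+1$, and we abbreviate $Q_w=Q_w^{k+1}$.

Start with $Q_\emptyset^l=F_{j_l}$. Write $E(\theta)=(\cos\theta,\sin\theta)^T$. For $|w|=i<k$ and $l\ge i+2$, put

$$\theta_w^l=\arccos\frac{Q_w^l-Q_w^{i+1}}{4s_{i+1}},\qquad\begin{pmatrix}Q_{w0}^l\\Q_{w1}^l\end{pmatrix}=4s_{i+1}E(\phi_w+\theta_w^l). \tag{3.6}$$

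**The problem.** The variables are $y=(x,\zeta,t)$, where $t=(t_w)_{|w|\le k}$. The polytope $\Omega$ is the product of the simplices of the copies and the intervals $|t_w|\le7s_{|w|}$. It is not random. The objective is $f(y)=t_\emptyset$, and the constraints are

$$h_w=\begin{cases}\tau_i\big(t_w-Q_w^{i+1}-t_{w0}\cos\phi_w-t_{w1}\sin\phi_w\big),&|w|=i<k,\\\tau_k(t_w-Q_w),&|w|=k.\end{cases} \tag{3.7}$$

Put $e_w=t_w-Q_w$. By (3.6), $Q_w-Q_w^{i+1}=Q_{w0}\cos\phi_w+Q_{w1}\sin\phi_w$. Hence

$$h_w=\begin{cases}\tau_i\big(e_w-e_{w0}\cos\phi_w-e_{w1}\sin\phi_w\big),&|w|=i<k,\\\tau_ke_w,&|w|=k.\end{cases} \tag{3.8}$$

The next lemma shows that these problems are smooth and that restoration failure cannot be declared on them.

**LEMMA 3.2.** *For small $\epsilon$, every realization of the problem above is well defined and belongs to $\mathcal P(q,\sigma)$.*

*Proof.* We first prove, by induction on $|w|$, that

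$$|Q_w^l|\le4s_{|w|},\quad|Q_w-Q_w^l|\le2^{|w|-k}s_l,\quad\|\nabla Q_w^l\|\lesssim\epsilon,\quad\|\nabla^2Q_w^l\|\lesssim\epsilon^2/s_l. \tag{3.9}$$

For $w=\emptyset$, this is Lemma 3.1(a) after scaling. Assume (3.9) for a word $w$ with $|w|=i<k$. The argument of the arccosine in (3.6) then lies in $[-1/2,1/2]$, where the arccosine is smooth and 2-Lipschitz. This gives the first two bounds for $w0$ and $w1$. It also gives
$$s_{i+1}\|\nabla\theta_w^l\|\lesssim\epsilon,\qquad s_{i+1}\|\nabla^2\theta_w^l\|\lesssim\epsilon^2/s_l.$$
The last two bounds follow from (3.5) and the chain rule.

By (3.5), (3.7), and (3.9), for $|w|=i$ we have $|h_w|+\|\nabla h_w\|\lesssim\tau_i$ and

$$\|\nabla^2h_w\|\lesssim\begin{cases}\tau_i\epsilon^\nu/s_{i+1},&i<k,\\\tau_k\epsilon^2/s_{k+1},&i=k.\end{cases}$$

By (3.4) and $\eta a_0>0$, all these quantities are bounded by a positive power of $\epsilon$. The number of constraints does not depend on $\epsilon$. So all the normalized bounds on $h$ hold. Those on $f$ are immediate.

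It remains to prove (1.3). By (3.8) and $|e_w|\le11s_{|w|}$, for $|w|=i$ we have

$$|e_w|\le\min\{\|h\|/\tau_i,\,11s_i\}+|e_{w0}|+|e_{w1}|, \tag{3.10}$$

where the last two terms are absent if $i=k$. Bound the minimum by the geometric mean with weights $\alpha=2-q$ and $1-\alpha$. Since $\eta\alpha=1-\alpha$, the powers of $s_i$ cancel. Therefore,

$$\|e\|\le C(\|h\|/J)^\alpha. \tag{3.11}$$

Fix $(x,\zeta)$. By (3.8), $h=Ae$ for a matrix $A$ with $\|A\|\le1$, and $\nabla_tc=A^Th$. Let $t^+$ be the projection of $t-\nabla_tc$ onto the box, and put $\pi=\|t^+-t\|$. The vector $Q=(Q_w)$ lies in the box, so
$$\nabla_tc^T(t^+-Q)\le(t-t^+)^T(t^+-Q)\le\pi\|e\|.$$
It follows that
$$\|h\|^2=\nabla_tc^Te\le\pi(\|h\|+\|e\|)\le2\pi\|e\|.$$
By (3.11), $\pi\ge C^{-1}J^\alpha\|h\|^q\ge\sigma\|h\|^q$. Since $\Omega$ is a product, $\pi$ is at most the left-hand side of (1.3). ∎

We now show that passing the test requires solving one of the copies.

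**LEMMA 3.3.** *Let $\epsilon$ be small. In each of the cases* (i)–(iii)*, a point $y\in\Omega$ whose blocks $x$ and $\zeta_w^\pm$ are all unsolved does not pass the test.*

*Proof.* Suppose that $y$ passes. Let $p=0$ in case (i), and let $p$ be the vector in (2.3) otherwise. Then $\|p\|\le\epsilon$. By (2.2), or by the optimality condition of the projection in (2.1),

$$\nabla f(y)^Td\ge-\epsilon\|d\| \tag{3.12}$$

for every feasible direction $d$ of $\Omega$ at $y+p$ such that $\nabla h(y)^Td=0$. We will contradict (3.12). We write $d=(\dot x,\dot\zeta,\dot t)$, and a dot denotes the derivative at $y$ along $d$.

By (3.10) and $\tau_ks_k=J\epsilon^{b'}$,

$$\|e\|\le C\epsilon^b/\tau_k\le\epsilon^{b-b'}s_k. \tag{3.13}$$

In particular, $|t_w|\le5s_{|w|}$ for all $w$. Since $x$ is unsolved, there is a unit vector $\dot x$, feasible for its simplex at the $x$-block of $y+p$, such that

$$\dot Q_\emptyset\le-5\epsilon.$$

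*Cases* (i) *and* (ii). The angles vanish. By (3.8), the kernel of $\nabla h(y)^T$ consists of the vectors with $\dot t_w=\nabla Q_w^T\dot x$ for all $w$.

In case (ii), $p$ belongs to this kernel, so its $t$-components are $\lesssim\epsilon^2$ in absolute value. They are smaller than $s_k$, because $a_k<2$. Thus, in both cases, no bound on $t$ is active at $y+p$.

Complete $\dot x$ to a vector $d$ of the kernel. Then $d$ is feasible at $y+p$, $\|d\|\le2$, and $\nabla f^Td\le-5\epsilon$. This contradicts (3.12).

*Case* (iii). The function $\theta_w^l$ depends only on $x$ and on the angles of the proper prefixes of $w$. So we may prescribe, in order of increasing length,

$$\dot\phi_w=-\dot\theta_w^{k+1}.$$

By (3.6), this choice gives

$$\dot Q_w=0\quad\text{for all }w\ne\emptyset. \tag{3.14}$$

Lemma 3.1(a) gives $|\dot Q_\emptyset^l|\le CJ^3\epsilon$. By induction on $|w|$ in (3.6),
$$|\dot Q_w^l|\le CJ^3\epsilon,\qquad|\dot\phi_w|\le CJ^3\epsilon/s_{|w|+1}.$$

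Both blocks $\zeta_w^\pm$ are unsolved. Hence each $H_w^\pm$ decreases at a rate of at least $J^4\epsilon/(6s_{|w|+1})$ along a unit direction that is feasible at $y+p$. We move $\zeta_w^+$ if the prescribed $\dot\phi_w$ is negative, and $\zeta_w^-$ if it is positive. This realizes all the prescribed values with a feasible $\dot\zeta$ such that $\|\dot\zeta\|\le C/J$.

Next, choose $\dot t$ so that $\nabla h(y)^Td=0$. By (3.8), this means that $\dot e_w=0$ for $|w|=k$ and, for $|w|<k$,

$$\dot e_w=\dot e_{w0}\cos\phi_w+\dot e_{w1}\sin\phi_w+\dot\phi_w(e_{w1}\cos\phi_w-e_{w0}\sin\phi_w).$$

By (3.13) and $b\ge2b'$, we get $|\dot e_w|\lesssim\epsilon\|e\|/s_k\le\epsilon^{1+b'}$. Since $a_k<b'$, it follows that $|\dot e_w|\le\epsilon s_k$.

Now $\dot t_w=\dot Q_w+\dot e_w$. By (3.14) and $a_0<1$,
$$|\dot t_w|\le s_{|w|}\quad\text{for all }w,\qquad\dot t_\emptyset\le-4\epsilon.$$
In particular, $t+\dot t$ lies in the box.

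Consider the vector $d-p$, which belongs to the kernel of $\nabla h(y)^T$. Its $t$-block points from the $t$-block of $y+p$ to $t+\dot t$. Each of its other blocks is a sum of two feasible directions at $y+p$. So $d-p$ is feasible at $y+p$. Finally, $\|d-p\|\le2$ and $\nabla f^T(d-p)\le-3\epsilon$, which contradicts (3.12). ∎

The main theorem combines these lemmas with the upper bounds.

**THEOREM 3.4.** *Fix $1<q<3/2$, $\sigma\in(0,1]$, and $b>0$. As $\epsilon\to0$,*

$$N_{KKT}(\epsilon^b,\epsilon)=\epsilon^{-2-(q-1)\min\{b,\,b_{KKT}\}+o(1)}.$$

*If $q\le4/3$, or $b\le2/(2-q)$, or $b\ge2/(3-2q)$, then also*

$$N_{AGP}(\epsilon^b,\epsilon)=\epsilon^{-2-(q-1)\min\{b,\,b_{AGP}\}+o(1)}.$$

*The upper bounds are attained by a deterministic algorithm. The lower bounds hold even for linear objectives and polytopes that are products of simplices.*

*Proof.* The upper bounds follow from Theorem 2.3.

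Consider one of the cases (i)–(iii), and run an algorithm that uses fewer than $2^J$ evaluations on the random problem (3.7). Count its output as one more query.

Select one copy and condition on all the others. An evaluation of the problem can then be simulated by one query to the selected copy. By Lemma 3.1(b), the corresponding block is unsolved in all the queries with probability at least $1-\gamma$. There are fewer than $2^{k+1}$ copies, so all the blocks of the output are unsolved with probability at least $3/4$.

By Lemmas 3.2 and 3.3, there is a problem of $\mathcal P(q,\sigma)$ on which the algorithm succeeds with probability at most $1/4$. Hence the number of evaluations required is at least

$$2^J\ge s_0/s_{k+1}=\epsilon^{-2-(q-1)b'+2a_0}.$$

Here $a_0$ can be taken arbitrarily small. For the KKT test, let $b'$ increase to $\min\{b,b_{KKT}\}$ in case (i).

For the AGP test, suppose first that $q\le4/3$ or $b\le2/(2-q)$. Then $\min\{b,b_{AGP}\}=\min\{b,2/(2-q)\}$, and we let $b'$ increase to this number in case (ii). Otherwise, $q>4/3$ and $b\ge2/(3-2q)=2b_{AGP}$, and we let $b'$ increase to $b_{AGP}$ in case (iii). ∎

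Taking $b\ge2/(3-2q)$ gives the table of section 1. The last result states how far the failure test of [4] can be strengthened.

**COROLLARY 3.5.** *Let $q\ge1$ and $\sigma\in(0,1]$. For either test, the following statements hold.*

(a) *The bound $O(\epsilon_{feas}^{-1}+\epsilon_{opt}^{-2})$ is attainable on $\mathcal P(q,\sigma)$ if and only if $q=1$.*

(b) *A bound that is polynomial in $1/\epsilon_{opt}$ and $\log(1/\epsilon_{feas})$ is attainable on $\mathcal P(q,\sigma)$ if and only if $q<3/2$.*

*The impossibility statements also apply to algorithms that may stop by exhibiting a point that violates* (1.3).

*Proof.* The positive statements follow from Theorem 2.3. Since $\|h\|\le1$, we have $\mathcal P(q',\sigma)\subset\mathcal P(q,\sigma)$ for $q'\le q$.

For (a), take $1<q'<\min\{q,3/2\}$ and $b=2$. Theorem 3.4 requires $\epsilon^{-2q'+o(1)}$ evaluations, whereas the proposed bound is $O(\epsilon^{-2})$.

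For (b), take $b=2/(3-2q')$ and let $q'$ increase to $3/2$. The exponents in Theorem 3.4 tend to infinity.

Finally, the problems used in the lower bounds contain no point that violates (1.3). ∎

## 4. Future research.

One range of tolerances remains open for $q<3/2$. If $4/3<q<3/2$ and $2/(2-q)<b<2/(3-2q)$, Theorem 3.4 does not determine the AGP exponent. The rotation in Lemma 3.3 keeps the bounded variables exactly at rest only at feasible points, and an algorithm might profit from a moderate feasibility tolerance.

The dimension and the diameter of our polytopes grow as $\epsilon\to0$. This is legitimate for a comparison with [4], whose constants depend on neither, but the exponents may be smaller on a fixed polytope. It would also be useful to remove the factors $\epsilon^{o(1)}$, and to attain the AGP exponents with an IR method that, like the one in [4], needs neither the problem constants nor the tolerances.
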